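\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Does a stationary economy have a stationary pricing rule? Nondegenerate infinite horizon random FBSDEs without monotonicity and Black's consol rate model.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
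We study the infinite horizon forward-backward stochastic differential equations (FBSDEs) of future expectations models with random coefficients, under no monotonicity or smallness condition. The coefficients are bounded and Lipschitz, the discount rate is bounded away from zero, and the fundamentals are driven in part by a nondegenerate noise on which the coefficients do not depend. If there are several fundamentals, the volatility of the remaining noise must not depend on the state. We prove that an adapted Lipschitz pricing rule then exists, for any number of assets. For one asset we describe all equilibria, and so confirm Black's consol rate conjecture for this class of random coefficients. If the coefficients are stationary, that is, time-invariant functions of the shocks, then a stationary pricing rule exists when there is one asset or when the coefficients have finite memory. For two assets we construct a stationary model that has no stationary pricing rule, and no stationary equilibrium even after independent sunspots are added.
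\end{abstract}

\section{Introduction}

In a future expectations model the price $Y$ of the \emph{assets} is the discounted expected value of their dividends, the dividends depend on the \emph{fundamentals} $X$, and the fundamentals react to the price. Kartala, Englezos and Yannacopoulos \cite{KEY} let the coefficients of such a model be random fields. They asked for an equilibrium, for a \emph{pricing rule} $Y(t)=v(t,X(t))$, and for this rule to be \emph{stationary} when the coefficients are. They obtained all three by contraction, assuming that discounting and mean reversion dominate the feedback between $X$ and $Y$.

An assumption of this kind forces uniqueness, so it excludes the regime in which expectations can be self-fulfilling. For deterministic coefficients it is not needed: Duffie, Ma and Yong \cite{DMY} proved Black's consol rate conjecture by solving a quasilinear elliptic equation. Arguments of that type rest on compactness. Bounded sets of adapted random fields are not compact, however smooth the fields are in space, and a weak limit of finite horizon solutions may depend on randomness that is not in the model. It is therefore unclear which of the three objects survive when the feedback is strong and the coefficients are random.

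We answer this question under Hypothesis \ref{hyp}. It asks for bounded Lipschitz coefficients, a discount rate bounded away from zero, and a nondegenerate noise independent of the coefficients; with several fundamentals it also restricts the volatility of the remaining noise. It imposes no relation among its constants. There are three results.

First, \emph{a pricing rule always exists}, for any number of assets, and it is adapted to the noise that drives the coefficients (Theorem \ref{thm:exist}). The set of all prices attainable from a distant horizon is stable under pasting along events, and this property takes the place of compactness.

Second, \emph{for one asset all equilibria can be listed} (Theorem \ref{thm:one}). There are a lowest and a highest pricing rule. The initial price may be chosen anywhere between them, and its volatility may be chosen freely until the price meets one of the two rules, which it must then follow forever. This gives Black's conjecture for our class of random coefficients. It also describes the deterministic model when the compatibility conditions used for uniqueness in \cite{DMY} fail.

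Third, \emph{stationarity depends on the number of assets}. A stationary model has a stationary pricing rule if there is one asset, or if its coefficients have finite memory, as rolling-window estimates do (Theorem \ref{thm:stat}). With two assets and long memory there may be none (Theorem \ref{thm:counter}). In our example no equilibrium price is a time-invariant function of the shocks, even if it may also use future shocks and independent sunspots.

\smallskip
\emph{Preview.} Section \ref{sec:model} sets up the model. Section \ref{sec:exist} constructs pricing rules, Section \ref{sec:one} treats one asset, and Section \ref{sec:stat} treats stationarity.

\smallskip
\emph{Literature review.} For deterministic nondegenerate coefficients, finite horizon FBSDEs were solved by Ma, Protter and Yong \cite{MPY} and Delarue \cite{Del}. For random coefficients our pricing rules are the decoupling fields of Ma et al.\ \cite{MWZZ} and Fromm and Imkeller \cite{FI}. Our nondegeneracy is the super-parabolicity condition for backward stochastic PDEs; see Li, Tang and Ye \cite{LTY} for recent linear estimates. The finite horizon results below are auxiliary. They combine continuation of decoupling fields with coupling, as in Priola and Wang \cite{PW}, and with classical parabolic estimates.

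Infinite horizon FBSDEs with random coefficients were solved by Peng and Shi \cite{PS}, Yin \cite{Yin}, Kartala et al.\ \cite{KEY} and Wei and Yu \cite{WY}; see also \cite{HL} for mean field systems and \cite{CZ} for discrete time. These works assume monotonicity or smallness and obtain uniqueness. Hamad\`ene, Shi and Wu \cite{HSW} prove existence for multidimensional equations with continuous coefficients, in a Markovian setting without feedback on the forward process. Our existence argument uses the decomposable sets of Hiai and Umegaki \cite{HU} and the abstract Mittag-Leffler theorem \cite{Bou}. The idea of following decreasing sets of continuation values comes from the work of Mertens and Parthasarathy \cite{MP} on discrete time games.

Zhang and Zhao \cite{ZZ} and Kartala et al.\ \cite{KEY} deduce stationarity from uniqueness. Extremal stationary solutions are familiar for monotone random systems \cite{Chu}. In discrete time economies, stationary equilibria exist on enlarged state spaces \cite{DGMM}, while stochastic games can lack equilibria depending on the current state alone \cite{LM}. Ochs and Oseledets \cite{OO} showed that Brouwer's theorem fails for random dynamical systems; see \cite{FF} for almost periodic equations. We borrow two familiar devices of that subject, twisting by a double cover and summing ever slower coboundaries. The new difficulty is that a price may have any martingale part. Theorem \ref{thm:stat} shows that with this freedom no example of finite memory exists.

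\section{Future Expectations Models With Random Coefficients: Mathematical Preliminaries And A Motivating Example}\label{sec:model}

\subsection{Mathematical preliminaries}

Let $(\Omega,\F,P)$ be the canonical space of a two-sided Brownian motion $W=(W^0,W^1)$ in $\R^{d_0}\times\R^{d_1}$, with shifts $(\vartheta_a\omega)(s)=\omega(s+a)-\omega(a)$. For an interval $I$, let $\F_I$ and $\G_I$ be generated by the null sets and the increments in $I$ of $W$ and $W^0$, respectively. Put $\F(t)\triangleq\F_{(-\infty,t]}$, $\G(t)\triangleq\G_{(-\infty,t]}$ and $E_t\triangleq E[\,\cdot\,|\F(t)]$, and call the two filtrations $\mathbb F$ and $\mathbb G$.

For a function $\phi$ on $\R^n$, we write $[\phi]_\alpha$ for its $\alpha$-H\"older seminorm, $0<\alpha\le1$, and
\[
\|\phi\|\triangleq\sup_x\frac{|\phi(x)|}{1+|x|}.
\]
A uniformly bounded, uniformly Lipschitz family is relatively compact in this norm. A \emph{field} on an interval $I\subset\R_+$ is a bounded, jointly measurable map $u(t,x,\omega)$ that is $\G(t)$-measurable for each $(t,x)$ and Lipschitz in $x$, uniformly in $(t,\omega)$. We identify a field with its modifications. Constants $C$ may change from line to line.

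\subsection{The general model and Black's consol rate conjecture}

An \emph{equilibrium} is a continuous $\mathbb F$-adapted pair $(X,Y)$ in $\R^n\times\R^m$ such that, for $t\ge0$,
\begin{equation}\label{REM}
\begin{aligned}
dX(t)&=b\big(t,X(t),Y(t)\big)dt+\sigma\big(t,X(t),Y(t)\big)dW(t),\\
Y(t)&=E_t\int_t^\infty e^{-\int_t^s r(\theta,X(\theta),Y(\theta))d\theta}\,g\big(s,X(s),Y(s)\big)\,ds.
\end{aligned}
\end{equation}
This is the general model of \cite{KEY}, except that the discount rate may depend on the state. We write $\sigma\,dW=\sigma^0dW^0+\sigma^1dW^1$. The following hypothesis is in force throughout.

\begin{hypothesis}\label{hyp}
There are constants $K,\delta,\kappa>0$ such that the following hold.

(H1) The coefficients $b,\sigma,g,r$ are $\mathbb G$-progressively measurable for each $(x,y)$, bounded by $K$, and $K$-Lipschitz in $(x,y)$.

(H2) The discount rate is scalar and $r\ge\delta$.

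(H3) $\sigma^1(\sigma^1)^\top\ge\kappa\,\mathrm{Id}$.

(H4) Either $n=1$, or $\sigma^0$ does not depend on $(x,y)$.
\end{hypothesis}

Black's model, in the bounded formulation of \cite{DMY}, is the case $m=1$, $g\equiv1$, $r=r(x)$. Here $r(X)$ is the short rate and $Y$ is the price of a consol, which influences the drift and volatility of the short rate. The conjecture is that some choice of the consol's volatility makes the model consistent, that is, that \eqref{REM} is solvable. Its version with random $b$ and $\sigma$ is proposed in \cite{KEY}.

\begin{remark}
In (H3) it matters that the coefficients do not depend on $W^1$. Otherwise one could take $\sigma^0=0$, $\sigma^1=\mathrm{Id}$ and coefficients that are functions of $(x-W^1(t),y)$. This would be a model without noise, written in a moving frame.
\end{remark}

Put $R\triangleq K/\delta$, let $\Pi_R$ be the projection onto the ball $\{|y|\le R\}$, and set $f\triangleq g-r\,\Pi_R(y)$. Then $f$ is Lipschitz and bounded by $K_1\triangleq K(1+R)$. By integration by parts and martingale representation, the equilibria are exactly the solutions with $|Y|\le R$ of the FBSDEs
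\begin{equation}\label{FB}
\begin{aligned}
dX(t)&=b\big(t,X(t),Y(t)\big)dt+\sigma\big(t,X(t),Y(t)\big)dW(t),\\
dY(t)&=-f\big(t,X(t),Y(t)\big)dt+Z(t)dW(t).
\end{aligned}
\end{equation}

\subsection{Pricing rules}

Given an $\R^m$-valued field $v$ on $I$, let $X_{t,x}$ solve the Lipschitz equation
\begin{equation}\label{closed}
dX(s)=b\big(s,X(s),v(s,X(s))\big)ds+\sigma\big(s,X(s),v(s,X(s))\big)dW(s),\quad X(t)=x.
\end{equation}
We say that a field $u$ \emph{values} a field $F$ \emph{along} $v$ if, for all $x$ and all $t\le s$ in $I$,
\begin{equation}\label{values}
u(t,x)=E_t\Big[u\big(s,X_{t,x}(s)\big)+\int_t^sF\big(\theta,X_{t,x}(\theta)\big)d\theta\Big].
\end{equation}

\begin{definition}
A \emph{pricing rule} on $I$ is a field $v$ with $|v|\le R$ that values $f(t,x,v(t,x))$ along $v$. If no interval is mentioned, $I=\R_+$.
\end{definition}

\begin{lemma}\label{lem:cont}
If $u$ values $F$ along $v$, then $u$ has a modification that is continuous in $(t,x)$. For this modification, and any solution $X$ of \eqref{closed} started at a stopping time $\rho$ from an $\F(\rho)$-measurable point, $u(s,X(s))+\int_\rho^sF(\theta,X(\theta))d\theta$ is a martingale after $\rho$.
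\end{lemma}

\pf Approximation by simple variables extends \eqref{values} to $\F(t)$-measurable starting points. With the flow property, this gives the martingale property for deterministic $\rho$. Since the filtration is Brownian, $u(\cdot,X_{t,x}(\cdot))$ has a continuous version $Y_{t,x}$.

Fix $x$ and divide a compact subinterval of $I$ into $2^k$ equal parts with endpoints $t_j$. Put $U_k=Y_{t_j,x}$ on $[t_j,t_{j+1})$ and
\[
\eta_k=\max_j\sup_{t_j\le s\le t_{j+1}}|X_{t_j,x}(s)-x|.
\]
Then $E\eta_k^4\le C2^{-k}$, so $\eta_k\to0$ a.s. The jumps of $U_k$ are at most $C\eta_k$, and $|U_k(s)-u(s,x)|\le C\eta_k$ a.s.\ for each $s$. Hence $U_k$ converges uniformly to a continuous version of $u(\cdot,x)$. We do this for rational $x$ and extend by Lipschitz continuity. A general $\rho$ is now handled by dyadic approximation from above. \epf

We always use the continuous modification. Thus one can start to \emph{follow} a pricing rule at any stopping time: if $X$ solves \eqref{closed}, then $(X,v(\cdot,X))$ solves \eqref{FB}. In particular, a pricing rule yields an equilibrium from every initial state, and rules on adjacent intervals that agree at the common endpoint can be concatenated.

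\section{Solvability Of Infinite Horizon Random FBSDEs Without Monotonicity}\label{sec:exist}

\subsection{The finite horizon case}

A \emph{terminal datum} at $T$ is a $\G(T)$-measurable random function $\phi:\R^n\to\R^m$ with $|\phi|\le R$ and $[\phi]_1\le L$ for some constant $L$. We first quote the standard short time theory.

\begin{lemma}\label{lem:short}
(\cite[Section 1]{Del}, \cite[Section 3]{FI}.) For each $L$ there are $h(L),C(L)>0$ with the following properties. Let $\phi$ be an $L$-Lipschitz terminal datum at $T$ and let $0\le T-t\le h(L)$. For each square integrable $\F(t)$-measurable value of $X(t)$, the system \eqref{FB} on $[t,T]$ with $Y(T)=\phi(X(T))$ has a unique square integrable solution, obtained by Picard iteration. All these solutions satisfy $Y(s)=v(s,X(s))$ for one progressively measurable $v$ with $[v(s)]_1\le C(L)$. If $v'$ corresponds to a second such datum $\phi'$, then
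\begin{equation}\label{short}
|v(t,x)-v'(t,x)|^2\le C(L)\,E_t\big|(\phi-\phi')\big(X_{t,x}(T)\big)\big|^2.
\end{equation}
\end{lemma}

The next estimate does not involve the Lipschitz constants of the fields.

\begin{lemma}\label{lem:grad}
There are $\alpha\in(0,1]$ and finite numbers $\Lambda_0(h)$, $\Lambda_1(h,N)$, which otherwise depend only on $K,\delta,\kappa$ and the dimensions, such that the following holds. Let $u$ value $F$ along $v$ on $[t,t+h]$, with $0<h\le1$, $|u|\le R$ and $|F|\le K_1$. Then $[u(t)]_\alpha\le\Lambda_0(h)$. If also $[v(s)]_\alpha\le N$ on $[t,t+h]$, then $[u(t)]_1\le\Lambda_1(h,N)$.
\end{lemma}

\pf Suppose first that $n=1$, and take $0<x-x'<1$. Let $X=X_{t,x}$, and let $X'$ solve \eqref{closed} from $x'$ with $W^1$ replaced by an independent copy. All the fields and coefficients depend on $W^0$ only. So Lemma \ref{lem:cont} applies to both processes, and by independence it holds in their joint filtration.

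The difference $D=X-X'$ has drift at most $2K$ and quadratic variation rate at least $2\kappa$. Let $\tau$ be the minimum of $t+h$ and the exit time of $D$ from $(0,1)$. Put $\lambda=(2K+1)/\kappa$ and $\psi(z)=1-e^{-\lambda z}$. Before $\tau$ the drift of $\psi(D)$ is at most $-\lambda e^{-\lambda}$, so
\[
E_t\psi\big(D(\tau)\big)+\lambda e^{-\lambda}E_t(\tau-t)\le\lambda(x-x').
\]
If $D(\tau)\ne0$, then $D(\tau)=1$ or $\tau-t=h$. Therefore
\[
|u(t,x)-u(t,x')|\le2R\,E_t\mathbf 1_{\{D(\tau)\ne0\}}+2K_1E_t(\tau-t)\le Ch^{-1}|x-x'|,
\]
and both claims hold with $\alpha=1$.

Suppose now that $\sigma^0$ does not depend on $(x,y)$. Given the whole path of $W^0$, the process $X_{t,x}-\int_t^\cdot\sigma^0dW^0$ is a uniformly elliptic diffusion with bounded deterministic coefficients, measurable in time and Lipschitz in space. Hence $u(t,x)=E[U(t,x)|\G(t)]$, where for each path of $W^0$ the function $U$ is the Feynman--Kac solution of a linear parabolic equation on $[t,t+h]$. Its terminal value is bounded by $R$ and its source by $K_1$.

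The Krylov--Safonov estimate \cite{KS} bounds $[U(t)]_\alpha$, for some $\alpha\in(0,1)$, in terms of $h$, these bounds, the ellipticity and the size of the coefficients. If $[v(s)]_\alpha\le N$, the diffusion matrix is $\alpha$-H\"older in space with a constant controlled by $N$. The interior $W^{1,2}_p$ estimate for coefficients measurable in time \cite{Kry}, with $p>n+2$, then bounds $[U(t)]_1$. Both estimates are applied to mollified data and pass to the limit. They are preserved by conditional expectation. \epf

\begin{proposition}\label{prop:finite}
For each terminal datum $\phi$ at $T$ there is a unique pricing rule $v^{T,\phi}$ on $[0,T]$ with $v^{T,\phi}(T)=\phi$. Moreover:

(i) Every square integrable solution of \eqref{FB} on $[t,T]$ with $Y(T)=\phi(X(T))$ satisfies $Y=v^{T,\phi}(\cdot,X)$.

(ii) $[v^{T,\phi}(t)]_1\le\Lambda$ for $t\le T-1$, where $\Lambda$ depends neither on $T$ nor on $\phi$.

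(iii) If $\phi,\phi'$ are $L$-Lipschitz and $0\le T-t\le1$, then
\[
\|v^{T,\phi}(t)-v^{T,\phi'}(t)\|^4\le C_L\,E_t\|\phi-\phi'\|^4.
\]
\end{proposition}

\pf Consider $v$ from Lemma \ref{lem:short}. The Picard iterates started from $(t,x)$ are adapted to $\G(s)\vee\F_{[t,s]}$, so $v(t,x)$ is $\G(t)$-measurable. Since $\langle y,f\rangle\le0$ for $|y|\ge R$, the process $((|Y|-R)^+)^2$ is a submartingale vanishing at $T$, so $|v|\le R$. Thus $v$ is a pricing rule on an interval of length $h_0=h(L)\wedge1$, or on all of $[0,T]$.

If $v$ is any pricing rule on $[t,t+h]$ with $h\le1$, the two parts of Lemma \ref{lem:grad} with $u=v$ give
\[
[v(t)]_1\le\Lambda(h)\triangleq\Lambda_1\big(h/2,\Lambda_0(h/2)\big).
\]
We can therefore continue backwards in steps of the fixed length $h(\Lambda(h_0))$ until we reach $0$. Short time uniqueness on each step gives (i), and hence uniqueness of the rule. Part (ii) holds with $\Lambda=\Lambda(1)$.

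On one step, (iii) follows from \eqref{short}, the Cauchy--Schwarz inequality and the bound $E_t(1+|X_{t,x}(T)|)^4\le C(1+|x|)^4$. The number of steps in a unit interval is bounded in terms of $L$, so (iii) follows by iteration. \epf

\subsection{An existence principle and the infinite horizon case}

The rules $v^{T,\phi}$ need not converge as $T\to\infty$, and no compactness in $\omega$ is available. We pass to the limit in the \emph{set} of all of them instead.

Let $(\mathbb S,d)$ be a compact metric space. Let $\mathbb L_k$ be the set of $\G(k)$-measurable $\mathbb S$-valued variables, with the complete metric $\bar d(\xi,\xi')=Ed(\xi,\xi')$. A map $\Phi_k:\mathbb L_{k+1}\to\mathbb L_k$ is \emph{local} if $\Phi_k\xi=\Phi_k\xi'$ on every $A\in\G(k)$ on which $\xi=\xi'$. Write $\Phi_{k,N}=\Phi_k\circ\dots\circ\Phi_{N-1}$, with $\Phi_{k,k}$ the identity. An \emph{orbit} is a sequence with $\xi_k=\Phi_k\xi_{k+1}$ for all $k\ge0$.

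\begin{proposition}\label{prop:principle}
If the maps $\Phi_k$ are local and uniformly continuous, then orbits exist, and for each $k$
\[
\lim_{N\to\infty}\ \sup_{\eta\in\mathbb L_N}\ \inf_{\text{orbits }\xi}\ \bar d(\Phi_{k,N}\eta,\xi_k)=0.
\]
\end{proposition}

\pf Let $D_k^N$ be the closure of $\Phi_{k,N}(\mathbb L_N)$ and let $D_k=\bigcap_ND_k^N$. The sets $D_k^N$ are nonempty and decrease with $N$. By locality they are \emph{decomposable}: pasting finitely many elements of $D_k^N$ along a $\G(k)$-measurable partition gives an element of $D_k^N$.

\emph{Step 1: $D_k\neq\emptyset$, and $\sup_{\xi\in D_k^N}\bar d(\xi,D_k)\to0$.} Fix $\epsilon>0$ and an $\epsilon$-net $s_1,\dots,s_J$ of $\mathbb S$. The numbers $a_j^N=\inf_{\xi\in D_k^N}Ed(s_j,\xi)$ are bounded and nondecreasing in $N$. Choose $N=N(\epsilon)$ such that $a_j^M<a_j^N+\epsilon/J$ for all $j$ and all $M\ge N$. Given such an $M$, pick $\eta_j\in D_k^M$ with $Ed(s_j,\eta_j)<a_j^N+\epsilon/J$.

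Let $\xi\in D_k^N$, and take a $\G(k)$-measurable partition with $A_j\subset\{d(s_j,\xi)\le\epsilon\}$. The variable equal to $\xi$ on $A_j$ and to $\eta_j$ elsewhere lies in $D_k^N$. Hence
\[
a_j^N\le\epsilon P(A_j)+E[d(s_j,\eta_j);A_j^c],
\quad\text{so}\quad
E[d(s_j,\eta_j);A_j]\le\epsilon P(A_j)+\epsilon/J.
\]
The variable equal to $\eta_j$ on $A_j$ for every $j$ therefore lies in $D_k^M$, within $3\epsilon$ of $\xi$.

Repeat this with $\epsilon/2,\epsilon/4,\dots$, each time taking $M$ large enough for the next round and letting $M\to\infty$. We get a Cauchy sequence whose limit lies in $D_k$, within $6\epsilon$ of $\xi$.

\emph{Step 2: every $\xi\in D_k$ is a limit of points of $\Phi_k(D_{k+1})$.} There are $\eta_N\in D_{k+1}^N$ with $\Phi_k\eta_N\to\xi$. Step 1 gives $\eta_N'\in D_{k+1}$ with $\bar d(\eta_N,\eta'_N)\to0$. By uniform continuity, $\Phi_k\eta_N'\to\xi$.

\emph{Step 3: the Mittag-Leffler argument.} Fix $\eta_k\in D_k$ and $\epsilon>0$. For $N=k,k+1,\dots$, use Step 2 to choose $\eta_{N+1}\in D_{N+1}$ with $\Phi_N\eta_{N+1}$ so close to $\eta_N$ that
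\[
\bar d(\Phi_{j,N+1}\eta_{N+1},\Phi_{j,N}\eta_N)\le\epsilon2^{-N-1},\qquad 0\le j\le N.
\]
The limits $\xi_j=\lim_N\Phi_{j,N}\eta_N$ exist and form an orbit with $\bar d(\xi_k,\eta_k)\le\epsilon$. Together with Step 1, this proves the proposition. \epf

\begin{theorem}\label{thm:exist}
Under Hypothesis \ref{hyp} the set $\mathcal V$ of pricing rules on $\R_+$ is not empty. In particular, \eqref{REM} has an adapted solution from every initial state. Every $v\in\mathcal V$ is $\Lambda$-Lipschitz in $x$, and for every $t\ge0$
\begin{equation}\label{turnpike}
\lim_{T\to\infty}\ \sup_\phi\ \inf_{v\in\mathcal V}E\|v^{T,\phi}(t)-v(t)\|=0,
\end{equation}
where $\phi$ runs over all terminal data at $T$.
\end{theorem}

\pf Let $\mathbb S=\{\phi:|\phi|\le R,\ [\phi]_1\le\Lambda\}$ with the distance $\|\phi-\phi'\|$, and let $\Phi_k\phi=v^{k+1,\phi}(k)$. By Proposition \ref{prop:finite}(ii), $\Phi_k$ maps $\mathbb L_{k+1}$ into $\mathbb L_k$. By part (iii) it is local, and $\bar d(\Phi_k\phi,\Phi_k\phi')\le C\bar d(\phi,\phi')^{1/4}$.

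Proposition \ref{prop:principle} gives an orbit $(\xi_k)$. Concatenating the rules $v^{k+1,\xi_{k+1}}$ on $[k,k+1]$ gives a pricing rule. Any pricing rule equals $v^{T,v(T)}$ on $[0,T]$, so it is $\Lambda$-Lipschitz.

Finally, $v^{T,\phi}(N)\in\mathbb L_N$ for integers $N\le T-1$. So Proposition \ref{prop:principle} gives \eqref{turnpike} for integer $t$, and Proposition \ref{prop:finite}(iii) extends it to all $t$. \epf

\begin{remark}
It follows that the pricing rule is unique \emph{if and only if} finite horizon prices forget their terminal condition, in the sense that $\sup_{\phi,\phi'}E\|v^{T,\phi}(t)-v^{T,\phi'}(t)\|\to0$ as $T\to\infty$ for every $t$.
\end{remark}

\section{One Asset: All Equilibria And Black's Consol Rate Conjecture}\label{sec:one}

In this section $m=1$.

\begin{lemma}\label{lem:comp}
Let $v$ be a pricing rule on $[t,T]$, and let $(X,Y)$ be a square integrable solution of \eqref{FB} there with $Y(T)\le v(T,X(T))$. Then $Y\le v(\cdot,X)$ on $[t,T]$. The same holds with both inequalities reversed.
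\end{lemma}

\pf Fix $s\in[t,T]$ and let $A=\{Y(s)>v(s,X(s))\}$. Let $\tau\in[s,T]$ be the first time from $s$ on at which $Y\le v(\cdot,X)$. On $A$ we have $\tau>s$ and $Y(\tau)=v(\tau,X(\tau))$, while off $A$ we have $\tau=s$. Consider the pair on $[s,T]$ that equals $(X,Y)$ before $\tau$ and follows $v$ from $(\tau,X(\tau))$. It solves \eqref{FB} with terminal datum $v(T)$. By Proposition \ref{prop:finite}(i) its price at time $s$ is $v(s,X(s))$. On $A$ this price is also $Y(s)$, so $P(A)=0$. \epf

\begin{theorem}\label{thm:one}
Let Hypothesis \ref{hyp} hold with $m=1$.

(i) The limits $v_\pm=\lim_{T\to\infty}v^{T,\pm R}$ exist and are pricing rules. Every equilibrium with $X(0)=x$ satisfies
\[
v_-\big(t,X(t)\big)\le Y(t)\le v_+\big(t,X(t)\big),\qquad t\ge0.
\]

(ii) The equilibria with $X(0)=x$ are exactly the pairs obtained as follows. Choose an $\F(0)$-measurable $y\in[v_-(0,x),v_+(0,x)]$ and a progressively measurable $Z$ with locally square integrable paths. Solve \eqref{FB} as a forward equation from $(x,y)$, until the first time $\tau\le\infty$ at which $Y$ equals $v_-(\cdot,X)$ or $v_+(\cdot,X)$. From then on, follow the rule that was met.

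In particular, the equilibrium from $x$ is unique if and only if $v_-(0,x)=v_+(0,x)$ a.s.
\end{theorem}

\pf (i) If $T'>T$, then $v^{T',R}(T)\le R$, so Lemma \ref{lem:comp} gives $v^{T',R}\le v^{T,R}$ on $[0,T]$. The limit $v_+(t)$ therefore exists, and by the uniform Lipschitz bound it is a limit in $\|\cdot\|$. Proposition \ref{prop:finite}(iii) shows that $v_+=v^{k+1,v_+(k+1)}$ on $[k,k+1]$, so $v_+$ is a pricing rule. An equilibrium has $Y(T)\le R$, hence $Y\le v^{T,R}(\cdot,X)$ on $[0,T]$ for every $T$. The argument for $v_-$ is symmetric.

(ii) A pair constructed in this way solves \eqref{FB} and has $|Y|\le R$, so it is an equilibrium. Conversely, an equilibrium solves the forward equation with its own $Y(0)$ and $Z$. It remains to show that it cannot leave $v_+$ after meeting it, the case of $v_-$ being symmetric.

Put $D=v_+(\cdot,X)-Y\in[0,2R]$. Let $\rho$ be a bounded stopping time, and let $(\bar X,\bar Y)$ follow $v_+$ from $(\rho,X(\rho))$. We measure time from $\rho$ and restrict all expectations to the event $\{D(\rho)=0\}$. We have $|Y-\bar Y|\le D+\Lambda|X-\bar X|$. The Burkholder--Davis--Gundy inequality therefore gives a constant $h\in(0,1]$ such that, for $t\le h$,
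\[
E\sup_{s\le t}|X(s)-\bar X(s)|\le C\,E\Big(\int_0^tD^2ds\Big)^{1/2}.
\]
Let $\mu(t)$ be the supremum of $ED(\varsigma)$ over stopping times $\varsigma\le t$, and let $I(t)=\int_0^t\mu(s)ds$. Write
\[
D=\big[v_+(\cdot,X)-v_+(\cdot,\bar X)\big]+\big[\bar Y-Y\big].
\]
The last bracket starts from $0$, and its drift is bounded by $C(D+|X-\bar X|)$. Hence, by the Cauchy--Schwarz inequality,
\[
\mu(t)\le C\,E\Big(\int_0^tD^2ds\Big)^{1/2}\le C\Big(E\sup_{s\le t}D(s)\Big)^{1/2}I(t)^{1/2}.
\]
Stopping when $D$ reaches a level $a$ shows that $P(\sup_{s\le t}D(s)>a)\le\mu(t)/a$. Integrating over $a\in(0,2R)$ gives
\[
E\sup_{s\le t}D(s)\le\mu(t)\log\big(2eR/\mu(t)\big).
\]
Since $\mu$ is nondecreasing and $h\le1$, we have $I\le\mu$. The last two displays then yield
\[
I'(t)=\mu(t)\le C\,I(t)\log\big(2eR/I(t)\big)\quad\text{for a.e. }t\le h,\qquad I(0)=0.
\]
Osgood's criterion gives $I\equiv0$. So $D$ vanishes on $[\rho,\rho+h]$ on the event $\{D(\rho)=0\}$, and by iteration it vanishes on $[\rho,\infty)$. Taking for $\rho$ the first zero of $D$, truncated at a large constant, completes the proof. \epf

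For Black's model, Theorem \ref{thm:one} shows that a consistent consol volatility exists and identifies all of them. The two extremal rules can differ, even for deterministic coefficients.

\begin{example}
Let $n=m=d_0=d_1=1$, $\sigma=(0,1)$ and $g\equiv1$, and let $r(x)\in[\delta,K]$ be Lipschitz and strictly increasing. Let $\beta\ge0$ be Lipschitz, compactly supported and not identically zero. Let $v_0(x)$ and $v_1(x)$ be the consol prices under the drifts $0$ and $\beta(x)$. They are Lipschitz by Theorem \ref{thm:exist}, and $v_1<v_0$ everywhere by pathwise comparison of the fundamentals. The drift
\[
b(x,y)=\beta(x)\min\Big\{1,\frac{(v_0(x)-y)^+}{v_0(x)-v_1(x)}\Big\}
\]
is bounded and Lipschitz, and both $v_0$ and $v_1$ are pricing rules for it. Hence every price between them is an equilibrium price. Such a price may initially be driven by $W^0$, although this noise appears nowhere in the data.
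\end{example}

\section{Stationary Coefficients And (Non-)Existence Of Stationary Pricing Rules}\label{sec:stat}

\begin{hypothesis}\label{hyp:stat}
Each coefficient $c\in\{b,\sigma,g,r\}$ satisfies $c(t,x,y)=c(0,x,y)\circ\vartheta_t$ for $t\ge0$.
\end{hypothesis}

A pricing rule is \emph{stationary} if $v(t,x)=v(0,x)\circ\vartheta_t$ a.s.\ for all $(t,x)$. The coefficients have \emph{finite memory} if, for some $\ell<\infty$, all the $c(0,x,y)$ are $\G_{[-\ell,0]}$-measurable.

\subsection{Existence of stationary pricing rules}

\begin{theorem}\label{thm:stat}
Under Hypotheses \ref{hyp} and \ref{hyp:stat}, a stationary pricing rule exists in each of the following cases:

(i) $m=1$, in which case both $v_-$ and $v_+$ are stationary;

(ii) $m$ is arbitrary and the coefficients have finite memory.
\end{theorem}

\pf (i) The field $v^{T+a,\pm R}(\cdot+a)\circ\vartheta_{-a}$ is a pricing rule on $[0,T]$ with terminal datum $\pm R$. By uniqueness it equals $v^{T,\pm R}$. Let $T\to\infty$.

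(ii) We use Darbo's method \cite{Dar}, with a measure of noncompactness adapted to the filtration.

\emph{Step 1: a fixed point problem.} Let $\mathbb S'$ be the compact convex set of functions with $|\phi|\le R$, $[\phi]_\alpha\le\Lambda_0(1)$ and $[\phi]_1\le\Lambda_1(1,\Lambda_0(1))$. Let $\mathcal C$ be the set of $\G_{[-\ell,0]}$-measurable $\mathbb S'$-valued variables. It is convex, separable and complete for the norm $|\phi|_4=(E\|\phi\|^4)^{1/4}$.

For $\phi\in\mathcal C$ put $v(t)=\phi\circ\vartheta_t$ and $c^\phi(t,x)=c(t,x,v(t,x))$, where now $c=(b,\sigma,g,r)$. With $X_{t,x}$ as in \eqref{closed}, define
\[
u(t,x)=E_t\int_t^\infty e^{-\int_t^sr^\phi(\theta,X_{t,x}(\theta))d\theta}g^\phi\big(s,X_{t,x}(s)\big)ds,\qquad\Gamma\phi=u(0).
\]
Then $u(t)=\Gamma\phi\circ\vartheta_t$, and $\Gamma\phi$ is $\G_{[-\ell,0]}$-measurable. Stopping the integral at $T$ gives a field $u^T$ with $|u^T|\le R$ that values $g^\phi-r^\phi u^T$ along $v$. Applying Lemma \ref{lem:grad} and letting $T\to\infty$, we get $\Gamma\phi\in\mathcal C$. A fixed point of $\Gamma$ is a stationary pricing rule.

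We shall use the following estimate. Take two quadruples $\hat c,\hat c'$ of fields, with given bounds and Lipschitz constants. Let $U,U'$ be the corresponding discounted values at time $0$, with horizon $T$ and a common $\mathbb S'$-valued terminal datum. Gronwall's lemma bounds $|U(x)-U'(x)|^2$ by $C_TE_0\int_0^T|(\hat c-\hat c')(t,X(t))|^2dt$, where $X$ is the diffusion of $\hat c$ started from $x$. As in Proposition \ref{prop:finite}(iii), this gives
\begin{equation}\label{linear}
|U-U'|_4^4\le C_T\int_0^T|\hat c(t)-\hat c'(t)|_4^4\,dt.
\end{equation}
Ellipticity is not used here. Since $|u(0)-u^T(0)|\le Re^{-\delta T}$, estimate \eqref{linear} shows that $\Gamma$ is continuous.

\emph{Step 2: dependence on the past.} For $\mathcal A\subset\mathcal C$ and $s\ge0$, let
\[
\chi(\mathcal A,s)=\inf_{\cH}\ \sup_{\phi\in\mathcal A}\big|\phi-E[\phi\,|\,\cH\vee\G_{[-s,\infty)}]\big|_4,
\]
where $\cH$ runs over the finite sub-$\sigma$-fields of $\G(-s)$. This number is at most $2R$, vanishes for $s\ge\ell$, and does not change when $\mathcal A$ is replaced by its closed convex hull. We claim that if $\chi(\mathcal A,\cdot)^4\le k$ on $[0,\ell]$ for a continuous function $k$, then
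\begin{equation}\label{volterra}
\chi(\Gamma\mathcal A,s)^4\le C\int_s^\ell k(t)\,dt,\qquad0\le s\le\ell,
\end{equation}
with $C$ independent of $\mathcal A$, $k$ and $s$.

Fix $s$, let finite $\sigma$-fields $\cH_i$ increase to $\G(-s)$ up to null sets, and put $P_i=E[\,\cdot\,|\cH_i\vee\G_{[-s,\infty)}]$. This operator averages over the increments before $-s$ on each atom of $\cH_i$. It therefore preserves adaptedness, bounds and Lipschitz constants.

Let $t\ge0$ and let $\cH\subset\G(-s-t)$ be finite. Then
\[
E[\phi\,|\,\cH\vee\G_{[-s-t,\infty)}]\circ\vartheta_t=\sum_j\mathbf 1_{B_j}\psi_j,
\]
where the finitely many events $B_j\in\G(-s)$ do not depend on $\phi$, and the $\psi_j$ are $\G_{[-s,\infty)}$-measurable with $\|\psi_j\|\le R$. By independence, $P_i(\mathbf 1_{B_j}\psi_j)=P(B_j|\cH_i)\psi_j$, which tends to $\mathbf 1_{B_j}\psi_j$ uniformly in $\phi$. Since $P_i$ is a contraction, we get
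\begin{equation}\label{approx}
\limsup_{i\to\infty}\ \sup_{\phi\in\mathcal A}|v(t)-P_iv(t)|_4\le2\chi(\mathcal A,s+t).
\end{equation}
Put $c_i(t,x)=(P_ic)(t,x,P_iv(t,x))$. Then
\[
\|c^\phi(t)-c_i(t)\|\le C\|v(t)-P_iv(t)\|+\sup_{|y|\le R}\|(c-P_ic)(t,\cdot,y)\|.
\]
The last term does not depend on $\phi$. It tends to $0$ in $L^4$, by martingale convergence and the uniform Lipschitz bound.

Now $\Gamma\phi$ is the discounted value for the coefficients $c^\phi$, with horizon $\ell$ and terminal datum $u(\ell)$. This datum is $\G_{[0,\ell]}$-measurable. Let $U_i$ be the value for $c_i$ with the same datum. It is $\cH_i\vee\G_{[-s,0]}$-measurable, so $|\Gamma\phi-P_i\Gamma\phi|_4\le2|\Gamma\phi-U_i|_4$. Estimates \eqref{linear} and \eqref{approx}, with the reverse Fatou lemma, prove \eqref{volterra}.

\emph{Step 3: conclusion.} Let $\mathcal C_0=\mathcal C$, and let $\mathcal C_{j+1}$ be the closed convex hull of $\Gamma\mathcal C_j$. These sets decrease, and \eqref{volterra} gives
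\[
\chi(\mathcal C_j,s)^4\le(2R)^4\,C^j(\ell-s)^j/j!,\qquad 0\le s\le\ell.
\]
For $s=0$ the conditional expectation in the definition of $\chi$ is $E[\phi|\cH]$. It lies in the compact set of $\cH$-measurable $\mathbb S'$-valued variables. So $\mathcal C_j$ is covered by finitely many balls whose radius tends to $0$ as $j\to\infty$. By Kuratowski's intersection theorem, $\bigcap_j\mathcal C_j$ is nonempty and compact. It is convex and $\Gamma$ maps it into itself, so Schauder's theorem gives a fixed point. \epf

\subsection{A two-asset economy with no stationary equilibrium}

The two cases of Theorem \ref{thm:stat} cannot be merged. Write $\sat(p)=\max\{-1,\min\{1,p\}\}$.

\begin{theorem}\label{thm:counter}
Let $m=2$, $n=d_0=d_1=1$, $b=-\sat(x)$, $\sigma=(0,1)$ and $r\equiv1$. There is a dividend $g(t,y)$ such that Hypotheses \ref{hyp} and \ref{hyp:stat} hold and the following are true.

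(i) There is no stationary pricing rule.

(ii) Let $\vartheta'$ be a measure preserving flow on any probability space $\Omega'$. On the product $\Omega\times\Omega'$, let $\mathcal K(t)\supset\G(t)$ be any filtration satisfying the usual conditions. Then no solution of
\begin{equation}\label{val}
Y(t)=E\Big[\int_t^\infty e^{-(s-t)}g\big(s,Y(s)\big)ds\,\Big|\,\mathcal K(t)\Big],\qquad t\ge0,
\end{equation}
has the form $Y(t)=\eta\circ(\vartheta_t\times\vartheta'_t)$ for a random variable $\eta$.
\end{theorem}

The same holds for every $m>2$, since one can add assets that pay nothing. In the construction, prices are confined to a segment that makes half-turns at random times. Slow pushes along the segment exclude stationary prices in its interior, and the half-turns exclude its endpoints.

\medskip
\pf \emph{Step 1: construction.} Identify $\R^2$ with $\mathbb C$ and write $B=W^0$. For $T\ge1$ put $J_T(t)=(B(t)-B(t-T))/\sqrt T$. Call $\tau\in\R$ a \emph{$T$-marker} if $J_T(\tau)=1$ and $J_T<1$ on $[\tau-T,\tau)$. Distinct $T$-markers are more than $T$ apart. They form an adapted stationary point process, whose intensity is $\gamma/T$ by Brownian scaling. The event used in Step 5 shows that $\gamma>0$.

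If $t\in(\tau,\tau+1]$ for a $1$-marker $\tau$, set $w(t)=\pi$ and $\nu(t)=e^{\ii\pi(t-\tau)}$. Otherwise set $w(t)=0$ and $\nu(t)=1$. With $\Theta(s,t)=\int_s^tw$, we have $\nu(t)=\pm e^{\ii\Theta(s,t)}\nu(s)$ for all $s\le t$.

For $k\ge1$ define recursively
\[
\epsilon_k=4^{-k},\qquad A_k=\sum_{j<k}\epsilon_jT_j,\qquad T_k=8^ke^{4A_k}.
\]
For each $T_k$-marker $\tau$ set
\[
\zeta_k(t)=\begin{cases}
\phantom{-}\epsilon_ke^{\ii\Theta(\tau,t)}\nu(\tau),&\tau\le t<\tau+T_k/2,\\
-\epsilon_ke^{\ii\Theta(\tau,t)}\nu(\tau),&\tau+T_k/2\le t<\tau+T_k,
\end{cases}
\]
and set $\zeta_k=0$ at all other times. Then $\zeta=\sum_k\zeta_k$ is a real multiple of $\nu$, and $|\zeta|\le1/3$. The dividend is
\[
g(t,y)=\sat\big(\langle y,\nu(t)\rangle\big)\nu(t)-\big(1-\langle y,\nu(t)\rangle^2\big)^+\zeta(t)-\ii w(t)\Pi_1(y).
\]
It is bounded, Lipschitz, adapted and stationary. The formula is unchanged if $\nu(t)$ is replaced by $-\nu(t)$.

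\emph{Step 2: reduction to the segment.} Let $Y$ be any solution of \eqref{val}, in its c\`adl\`ag version. It is bounded, and $dY=(Y-g(t,Y))dt+dM$ for a martingale $M$.

Since $|\sat(p)|+(1-p^2)^+/3\le1$, we have $\langle y,g\rangle\le|y|$. Hence $2\langle y,y-g\rangle\ge|y|^2-1$, and $e^{-t}(|Y(t)|^2-1)$ is a bounded submartingale tending to $0$. Thus $|Y|\le1$.

Put $\mathbf e(t)=e^{\ii\Theta(0,t)}\nu(0)=\pm\nu(t)$. Write $Y=(p+\ii q)\mathbf e$ and $\zeta_k=\xi_k\mathbf e$, with $p,q,\xi_k$ real, and let $\xi=\sum_k\xi_k$. The rotation terms cancel, leaving
\begin{equation}\label{pq}
dp=\xi(1-p^2)\,dt+dM_1,\qquad dq=q\,dt+dM_2,
\end{equation}
with martingales $M_1,M_2$. The bounded martingale $e^{-t}q(t)$ tends to $0$, so $q=0$ and $Y=p\,\mathbf e$.

\emph{Step 3: the price avoids the interior of the segment.} Let $\tau\ge0$ be a stopping time that is a $T_k$-marker when it is finite. On $[\tau,\tau+T_k/2)$ the process $\xi_k$ equals $\pm\epsilon_k$, with a sign known at time $\tau$. Multiplying $p$ and all the $\xi_j$ by this sign preserves the form of \eqref{pq}, so we may assume that $\xi_k=\epsilon_k$ there.

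Put $a(t)=\int_\tau^t\sum_{j<k}\xi_j\,ds$. The integral of $\xi_j$ over each complete block is zero, so $|a|\le A_k$. On the interval considered,
\[
\xi-a'=\epsilon_k+\sum_{j>k}\xi_j\ge\epsilon_k/2.
\]
For $|a|\le A_k$ and $|p|\le1$ define
\[
V(a,p)=\frac{1+p}{\Delta},\qquad\Delta=1+p+\beta(1-p),\qquad\beta=e^{2(a+A_k)}\in[1,e^{4A_k}].
\]
Then $0\le V\le1$ and $2\le\Delta\le2\beta$, and
\[
V_p=\frac{2\beta}{\Delta^2}\ge\frac{e^{-4A_k}}2,\qquad V_{pp}=\frac{4\beta(\beta-1)}{\Delta^3}\ge0,\qquad V_a=-(1-p^2)V_p.
\]
By It\^o's formula and convexity in $p$, the process
\[
V\big(a(t),p(t)\big)-\int_\tau^t(\xi-a')(1-p^2)V_p\,ds
\]
is a submartingale, whatever $M_1$ is. Consequently
\[
E\Big[\mathbf 1_{\{\tau<\infty\}}\int_\tau^{\tau+T_k/2}(1-p^2)\,dt\Big]\le\frac{4e^{4A_k}}{\epsilon_k}=4\cdot2^{-k}T_k.
\]
Let $H_k(t)$ be the event that $(t-T_k/2,t]$ contains a $T_k$-marker. There are at most two such markers in $[T_k/2,2T_k]$. So every solution of \eqref{val} satisfies
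\begin{equation}\label{avoid}
\frac1{T_k}\int_{T_k}^{2T_k}E\big[(1-|Y(t)|^2)\mathbf 1_{H_k(t)}\big]dt\le8\cdot2^{-k}.
\end{equation}

\emph{Step 4: stationary prices are endpoints.} Suppose that, for each $k$, the expectation in \eqref{avoid} does not depend on $t\ge0$. Summing over $k$, we find that $(1-|Y(0)|^2)\sum_k\mathbf 1_{H_k(0)}<\infty$ a.s.

Since $P(H_k(0))=\gamma/2$, the event $\limsup_kH_k(0)$ has positive probability. Also $P(H_k(0)\triangle H_k(1))\le2\gamma/T_k$ is summable, so this event is a.s.\ invariant under $\vartheta_1$. By ergodicity it has probability one. Hence $|Y(0)|=1$, that is, $Y(0)=\pm\nu(0)$ a.s.

\emph{Step 5: proof of (ii).} Write $\bar\vartheta=\vartheta\times\vartheta'$ and suppose that $Y(t)=\eta\circ\bar\vartheta_t$. Step 4 gives $|\eta|=1$, so $p^2=1$. By \eqref{pq}, $p$ is a martingale with constant second moment, and is therefore constant in time. Thus $\eta\circ\bar\vartheta_t=e^{\ii\Theta(0,t)}\eta$, and
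\begin{equation}\label{cobound}
e^{\ii\Theta(-T,T)}=(\eta\circ\bar\vartheta_T)\,\overline{(\eta\circ\bar\vartheta_{-T})},\qquad T>0.
\end{equation}
Replace the increments of $B$ on $[0,1]$ by an independent copy, keep everything else, and mark the resulting objects with a tilde. The variable $\eta$ is an $L^1$ limit of variables of modulus at most one that depend on $B$ only through its increments in a bounded interval. For large $T$, the shifts of such a variable by $\pm T$ are not affected by the replacement. So \eqref{cobound} implies
\begin{equation}\label{insens}
E\big|e^{\ii\Theta(-T,T)}-e^{\ii\tilde\Theta(-T,T)}\big|\to0\qquad\text{as }T\to\infty.
\end{equation}

Consider the event that $|B|<1/10$ on $[-2,3]$ and $|\tilde B(t)-2t|<1/10$ on $[0,1]$. It has positive probability. The $1$-markers of $B$ and $\tilde B$ agree outside $[0,3]$, and on this event $B$ has none in $[0,3]$. Moreover $\tilde J_1$ is within $2/5$ of the function $2(1-|t-1|)^+$ on $[-1,3]$.

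Thus $\tilde J_1(1)>1$, and all solutions of $\tilde J_1=1$ in $[-1,3]$ lie in $(0,2)$. The first of them, $\tau$, is a marker. A later one, $s$, is not, because $[s-1,s)$ contains $\tau$ if $s\le1$ and contains $1$ if $s>1$. So on this event $\tilde\Theta(-T,T)=\Theta(-T,T)+\pi$ for all $T\ge4$. This contradicts \eqref{insens}.

\emph{Step 6: proof of (i).} Let $v$ be a stationary pricing rule. The diffusion $dX=-\sat(X)dt+dW^1$ has an invariant law with a positive density. Choose $X(0)$ with this law, as a function of the past of $W^1$. Then $X$ is independent of $B$, and $Y=v(\cdot,X)$ solves \eqref{val} in the filtration $\mathbb F$.

For this $Y$ the expectation in \eqref{avoid} does not depend on $t$. By Step 4, almost surely $v(0,x)=\pm\nu(0)$ for a.e.\ $x$. By continuity, $v(0,x)$ does not depend on $x$. Hence $Y(t)=v(0,0)\circ\vartheta_t$, which contradicts (ii). \epf

\begin{remark}
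The processes $\pm\mathbf e(t)$ are pricing rules, in agreement with Theorem \ref{thm:exist}. Their sign records the parity of the number of half-turns since time $0$, and no time-invariant function of the shocks can do this. If only finitely many $\zeta_k$ are kept, the dividend has finite memory and Theorem \ref{thm:stat} gives a stationary rule. Existence of a stationary rule is therefore not preserved under uniform limits of the coefficients.
\end{remark}

\section{Conclusion}

Under Hypothesis \ref{hyp}, an equilibrium and an adapted pricing rule exist however strong the feedback of expectations is. For one asset, which includes Black's model, the equilibria are exactly the price processes that move between two extremal rules and are absorbed by them. Stationarity passes from the coefficients to some pricing rule for one asset or for finite memory, but not in general.

Our results do not cover unbounded coefficients, coefficients that depend on $Z$, or models without a nondegenerate noise independent of the coefficients. We also do not know whether exponentially fading memory, at an arbitrary rate, guarantees a stationary pricing rule for several assets.

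\begin{thebibliography}{99}\small
\bibitem{Bou} N. Bourbaki, \emph{General Topology}, Chapter II, \S3.5, Springer.
\bibitem{CZ} R. Chen and Q. Zhang, Fully coupled nonlinear forward-backward stochastic difference equations: spectral contraction and infinite-horizon maximum principle, arXiv:2609.11354.
\bibitem{Chu} I. Chueshov, \emph{Monotone Random Systems: Theory and Applications}, Lecture Notes in Math. 1779, Springer, 2002.
\bibitem{Dar} G. Darbo, Punti uniti in trasformazioni a codominio non compatto, \emph{Rend. Sem. Mat. Univ. Padova} 24 (1955), 84--92.
\bibitem{Del} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002), 209--286.
\bibitem{DGMM} D. Duffie, J. Geanakoplos, A. Mas-Colell and A. McLennan, Stationary Markov equilibria, \emph{Econometrica} 62 (1994), 745--781.
\bibitem{DMY} D. Duffie, J. Ma and J. Yong, Black's consol rate conjecture, \emph{Ann. Appl. Probab.} 5 (1995), 356--382.
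\bibitem{FF} A. M. Fink and P. O. Frederickson, Ultimate boundedness does not imply almost periodicity, \emph{J. Differential Equations} 9 (1971), 280--284.
\bibitem{FI} A. Fromm and P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.
\bibitem{HSW} S. Hamad\`ene, H. Shi and Z. Wu, Multidimensional infinite-horizon Markovian backward stochastic differential equations with continuous coefficients and nonzero-sum differential games, arXiv:2610.37141.
\bibitem{HU} F. Hiai and H. Umegaki, Integrals, conditional expectations, and martingales of multivalued functions, \emph{J. Multivariate Anal.} 7 (1977), 149--182.
\bibitem{HL} T. Hua and P. Luo, Infinite horizon McKean--Vlasov FBSDEs and applications to mean field control problems, arXiv:2403.14396.
\bibitem{KEY} X.-I. Kartala, N. Englezos and A. N. Yannacopoulos, How do future expectations affect the financial sector? Expectations modeling, infinite horizon (controlled) random FBSDEs and stochastic viscosity solutions, arXiv:1609.08708; revised version in \emph{Math. Oper. Res.}, doi:10.1287/moor.2018.0981.
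\bibitem{Kry} N. V. Krylov, Parabolic and elliptic equations with VMO coefficients, \emph{Comm. Partial Differential Equations} 32 (2007), 453--475.
\bibitem{KS} N. V. Krylov and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, \emph{Math. USSR Izv.} 16 (1981), 151--164.
\bibitem{LM} Y. J. Levy and A. McLennan, Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: two examples'', \emph{Econometrica} 83 (2015), 1237--1252.
\bibitem{LTY} Y. Li, S. Tang and Y. Ye, Uniform spatial Schauder estimates for general backward stochastic partial differential equations with random coefficients, arXiv:2611.22285.
\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, \emph{Probab. Theory Related Fields} 98 (1994), 339--359.
\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.
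\bibitem{MP} J.-F. Mertens and T. Parthasarathy, Equilibria for discounted stochastic games, in \emph{Stochastic Games and Applications}, Kluwer, 2003, 131--172.
\bibitem{OO} G. Ochs and V. I. Oseledets, Topological fixed point theorems do not hold for random dynamical systems, \emph{J. Dynam. Differential Equations} 11 (1999), 583--593.
\bibitem{PS} S. Peng and Y. Shi, Infinite horizon forward-backward stochastic differential equations, \emph{Stochastic Process. Appl.} 85 (2000), 75--92.
\bibitem{PW} E. Priola and F.-Y. Wang, Gradient estimates for diffusion semigroups with singular coefficients, \emph{J. Funct. Anal.} 236 (2006), 244--264.
\bibitem{WY} Q. Wei and Z. Yu, Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients, \emph{SIAM J. Control Optim.} 59 (2021), 2594--2623.
\bibitem{Yin} J. Yin, On solutions of a class of infinite horizon FBSDEs, \emph{Statist. Probab. Lett.} 78 (2008), 2412--2419.
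\bibitem{ZZ} Q. Zhang and H. Zhao, Stationary solutions of SPDEs and infinite horizon BDSDEs, \emph{J. Funct. Anal.} 252 (2007), 171--219.
\end{thebibliography}

\end{document}
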